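\documentclass[a4paper,oneside,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Do}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Conservation Law and the Sufficiency of the Maximum Principle for
Forward-Backward Stochastic Control Systems with Quadratic Generators and
Sample-wise Constraints}
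\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Ji and Xu obtained a stochastic maximum principle (SMP) for
forward-backward systems with a quadratic generator and an almost sure terminal
constraint. We ask whether a Legendre condition makes its solutions optimal on
short horizons, as in the calculus of variations. It does not: a smooth
two-dimensional problem has a non-optimal solution of the SMP on every horizon.
What is missing is a conservation law between the adjoint processes and the
martingale integrands. We prove that this law is necessary for optimality under
the standing assumptions of Ji and Xu. Suppose further that the cost is the
initial backward state, the constraint set is compact and strongly convex, the
forward drift is affine in the volatility, the generator does not depend on that
volatility, and the data are smooth and satisfy the Legendre condition. Then, on
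short horizons, the SMP and the law together characterize optimality, and the SMP
alone does so if the derivative of the generator in the forward state is
subquadratic. As an application, we solve on every horizon a robust utility
maximization problem with wealth-dependent ambiguity aversion, a constant risk
premium and bankruptcy prohibition.

\section{Introduction}

When the volatility of a controlled diffusion can be chosen freely, its terminal
value $\xi$ can serve as the control. A sample-wise constraint on the terminal
state then becomes a constraint on the control. This is the terminal perturbation
approach of \cite{EPQ01,JiPeng,JiZhou}. It leads to the backward stochastic
differential equations (BSDEs)
\begin{equation}\label{state}
\left\{
\begin{array}{ll}
dX_t=-l(t,X_t,\theta_t)dt+\theta_tdW_t, & X_T=\xi,\\
dY_t=-g(t,X_t,Y_t,Z_t,\theta_t)dt+Z_t\tp dW_t,\quad & Y_T=\Phi(\xi),
\end{array}\right.
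\end{equation}
and to the problem of minimizing $J(\xi)=\E[h(\xi,Y_0)]$ subject to $X_0=x_0$ and
$\xi\in K$ a.s., where $K\subseteq\R^n$ is convex. Ji and Xu \cite{JiXu} allowed
$g$ to be quadratic in $z$. They proved that an optimal $\xi$ satisfies
\begin{equation}\label{SMP}
\langle p_T+q_T\Phi_x(\xi)+a_0h_x(\xi,Y_0),\,x-\xi\rangle\ge0,\qquad
\forall x\in K,\ \text{a.s.},
\end{equation}
where $(p,q)$ solves a forward adjoint equation and $a_0\ge0$ is a multiplier. We
call a solution of this stochastic maximum principle (SMP) an \emph{extremal}.

Inequality (\ref{SMP}) has the same form as for Lipschitz generators. However,
\cite{JiXu} permits $|g_x|\le L(1+|y|+|z|^2)$, so the coefficient of $|z|^2$ may
depend on the forward state. An example is a robust investor whose ambiguity
aversion depends on her wealth. Such problems are in general not convex, and the
adjoint equation acquires a drift that is quadratic in $Z$. In the calculus of
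variations, the strengthened Legendre condition replaces convexity for short arcs.
So we ask: \emph{under a Legendre condition, are the extremals of (\ref{state})
optimal when $T$ is small?}

The answer depends on an identity which is absent from the SMP. Write
$h(\xi,Y_0)=J(\xi)+\int_0^T\kappa_t\tp dW_t$. We call an extremal
\emph{stationary} if
\begin{equation}\label{law}
\theta_t\tp p_t+q_tZ_t+a_0\kappa_t=0,\qquad dt\otimes\mathbb P\text{-a.e.}
\end{equation}
This conservation law expresses the invariance of the problem under changes of the
drift of $W$. We prove the following.
\begin{enumerate}
\item Under the assumptions of \cite{JiXu}, every optimal control is a stationary
extremal (Theorem \ref{thm-nec}).
\item Let $h=y$, let $K$ be compact and strongly convex, let $l$ be affine in
$\theta$ and $g$ be free of $\theta$. Let the data be smooth with natural growth,
and assume the Legendre condition $g_{zz}\ge\gamma(x)I$,
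$\Phi_{xx}+\gamma\Phi_x\Phi_x\tp>0$ for some function $\gamma$ (Assumption
\ref{ass2}). For small $T$, a control is then optimal if and only if it is a
stationary extremal. If moreover $g_x=o(|z|^2)$, every extremal is optimal for
small $T$ (Theorem \ref{thm-suff}).
\item There is a problem in this class, with
$g=\frac12(\gamma(x)z_1^2+z_2^2)$ and $n=2$, which has a non-optimal extremal for
every $T>0$ (Theorem \ref{thm-ex}). So (\ref{law}) does not follow from the SMP,
and the growth of $g_x$ permitted in \cite{JiXu} is exactly the critical one.
\item In a scalar robust portfolio problem with a constant risk premium and
$K=[0,\infty)$, the law turns the optimality system into a Lipschitz one. Under a
uniform Legendre condition, the problem has a unique solution for every $T$
(Theorem \ref{thm-app}).
\end{enumerate}

The sufficiency results for the terminal perturbation method that we know of assume
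convexity; see \cite{EPQ01} and, for quadratic generators, \cite{LSX}. Global
necessary conditions for quadratic systems without state constraints are given in
\cite{HJX,HLW}. If $h=y$ and the value function $\mathsf v$ is smooth, then
(\ref{law}) is to be expected for optimal controls, because
$Z=\theta\tp\mathsf v_x$ and $\mathsf v_x=-p/q$. See \cite{NSW} for the relation
between adjoint processes and value functions, and \cite{DMTU} for Noether theorems
in the smooth case. Our necessary condition requires no value function, and covers
the constraints and the mixed cost. To our knowledge, neither its independence from
the SMP nor its role in sufficiency has been noticed. The picture, and the word
``stationary'', come from harmonic maps. There weak solutions can be everywhere
discontinuous \cite{Riviere}, whereas solutions that are also critical for
variations of the domain are partially regular \cite{Bethuel,Evans}.

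There are three difficulties. The first is that an optimal $\xi$ is merely
measurable, so it cannot be differentiated along shifts of $W$. We move the shift
into the generators by Girsanov's theorem, in the spirit of Bismut \cite{Bismut},
and use a fixed point argument for the multipliers as in \cite{Halkin}. The second
is that the energy $\E[\int_t^T(|\theta|^2+|Z|^2)ds\,|\,\mathcal F_t]$ need not be
small when $T$ is small. We build convex barriers, a familiar tool for martingales
on manifolds and for quadratic systems \cite{Kendall,XZ}. The key observation is
that (\ref{law}) makes a power larger than one of each barrier a supermartingale.
This yields a gap in the possible values of the energy, which its continuous paths
cannot cross. The third is to find an extremal with concentrated energy. We run a
bi-martingale of Aumann and Hart \cite{AH} on Tartar's four-point configuration
\cite{Tartar}. M\"uller and \v Sver\'ak \cite{MS} used such configurations to
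construct irregular solutions of elliptic systems.

Section 2 fixes the setting. Section 3 proves the conservation law. Section 4
contains the sufficiency theorem and the counterexample, and Section 5 the
application.

\section{Preliminaries and problem formulation}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$
with augmented filtration $\mathbb F=(\mathcal F_t)_{t\le T}$. We use the following
notation.

\noindent$\E_t$: conditional expectation given $\mathcal F_t$.

\noindent$\mathcal S^s$, $\mathcal M^{2,s}$: the adapted processes for which
$\sup_t|\varphi_t|$, respectively $(\int_0^T|\varphi_t|^2dt)^{1/2}$, is in $L^s$.

\noindent$\Lo A$, $\Do A$: the coefficients of an It\^o process,
$dA=\Lo A\,dt+\Do A\,dW$.

\noindent$N_K(x)$: the normal cone $\{m:\langle m,x'-x\rangle\le0,\ \forall x'\in K\}$.

\noindent Positive constants $c$ and $C$ may change from line to line.

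\subsection{Backward formulation}

In (\ref{state}), $(X,Y,Z,\theta)$ takes values in
$\R^n\times\R\times\R^d\times\R^{n\times d}$. The next hypotheses are those of
\cite{JiXu}, written for the backward formulation.

\begin{assumption}\label{ass1}
$K$ is a nonempty convex Borel set. The functions $l,g,\Phi,h$ are continuous, and
continuously differentiable in all variables except $t$. The functions
$l_x,l_\theta,g_y,\Phi,\Phi_x$ and $g(t,x,0,0,\theta)$ are bounded, and
\[
\begin{array}{ll}
|g_x|\le L(1+|y|+|z|^2),& |g_z|\le L(1+|z|),\\
|g_\theta|\le L(1+|y|+|z|),& |h_x|+|h_y|\le L(1+|x|+|y|).
\end{array}
\]
\end{assumption}

Fix any $r\ge2$ (a particular $r>4$ is used in \cite{JiXu}), and let $\Uad$ be the
set of $K$-valued $\xi\in L^r(\mathcal F_T)$. A control $\xi\in\Uad$ is
\emph{feasible} if $X_0=x_0$, and \emph{optimal} if it minimizes $J$ among feasible
controls.

Put $U=(X,Y)$ and $F=(l,g)$, and let $V$ be the $(n+1)\times d$ matrix with blocks
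$\theta$ and $Z\tp$. Then (\ref{state}) reads $dU=-F(t,U,V)dt+VdW$. With $P=(p,q)$
and $H(t,u,v,P)=\langle P,F(t,u,v)\rangle$, the adjoint equation for
$a=(a_0,a_1)\in\R\times\R^n$ is
\begin{equation}\label{adj}
dP=H_u(t,U,V,P)dt+H_v(t,U,V,P)dW,\qquad p_0=a_1,\quad q_0=a_0\E[h_y(\xi,Y_0)].
\end{equation}

\begin{definition}
A feasible $\xi$ is an extremal if (\ref{SMP}) holds for some $a\neq0$ with
$a_0\ge0$. It is a stationary extremal if $a$ can be chosen so that (\ref{law})
holds as well.
\end{definition}

\subsection{Known estimates}

The following facts are standard; see \cite{EPQ97,Kobylanski} for (i),
\cite{Kazamaki} for (ii), \cite{BC} for (iii), and also Sections 2 and 3 of
\cite{JiXu}.

\begin{proposition}\label{known}
Let Assumption \ref{ass1} hold.

(i) Let $\xi\in\Uad$ and let $k$ be a bounded progressive $\R^d$-valued process.
System (\ref{state}) with generator $F+vk$ has a unique solution with
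$(X,\theta)\in\mathcal S^r\times\mathcal M^{2,r}$, $Y$ bounded and
$\int Z\tp dW\in\mathrm{BMO}$. The last two norms are bounded in terms of the data
and $\|k\|_\infty$ only.

(ii) If $\mu\ge0$ and $\E_t\int_t^T\mu\,ds\le\delta$ for all $t$, then
$\E_t(\int_t^T\mu\,ds)^j\le j!\,\delta^j$ for all $j\ge1$.

(iii) Let $(Y,Z)$, with $Y$ bounded, solve the scalar BSDE with generator
$\lambda y+\mu\tp z+\varphi$, where $\|\lambda\|_\infty$ and
$\|\int\mu\tp dW\|_{\mathrm{BMO}}$ are at most $M$. For each $s>1$ there are $s'>s$
and $C$, depending only on $s,M,T$, with
$\|Y\|_{\mathcal S^s}+\|Z\|_{\mathcal M^{2,s}}\le
C\||Y_T|+\int_0^T|\varphi|dt\|_{L^{s'}}$.

(iv) Equation (\ref{adj}) has a unique solution. The sign of $q$ is constant, and
$P$ never vanishes unless $P_0=0$. There are $s_0>1$ and $C$, independent of $\xi$
and $a$, with $\E_t\sup_{s\ge t}|P_s|^{s_0}\le C|P_t|^{s_0}$.
\end{proposition}

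For (iv), note that $q$ is the exponential of a BMO martingale up to a bounded
factor, so the reverse H\"older inequality applies to it. The equation for $p$ has
bounded coefficients and the sources $qg_x$ and $qg_\theta$. These are handled by
(ii) and H\"older's inequality.

\section{Stochastic maximum principle with a conservation law}

In this section Assumption \ref{ass1} holds and $\bar\xi$ is optimal. Its state is
$(\bar U,\bar V)$, and $P$ and $\kappa$ refer to $\bar\xi$.

\subsection{Variation of the noise}

Let $A_t=|W_t|+\int_0^t(|\bar\theta|^2+|\kappa|^2)ds$ and
$\tau_N=T\wedge\inf\{t:A_t\ge N\}$. Let $\mathcal K_N$ be the vector space of
processes $k=k^0\mathbf 1_{[0,\tau_N]}$, where $k^0$ is a bounded adapted step
process on a deterministic partition. For such $k$ the integral $\int k\tp dW$ is
bounded. Hence
\[
\mathsf D^k=\exp\Big(\int_0^Tk\tp dW-\frac12\int_0^T|k|^2dt\Big)
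\]
is bounded and bounded away from zero. Let $U^{\xi,k}$ be the solution in
Proposition \ref{known} (i).

\begin{lemma}\label{shift}
For $\xi\in\Uad$ and $k\in\mathcal K_N$ there is $\xi'\in\Uad$ with
$U_0^{\xi',0}=U_0^{\xi,k}$ and $J(\xi')=\E[\mathsf D^kh(\xi,Y_0^{\xi,k})]$.
\end{lemma}

\begin{proof}
We first show that $W^k=W-\int k\,dt$ generates $\mathbb F$. The process
$B=W-\int k^0dt$ does so, by induction along the partition. Thus, for rational $t$,
$(A_t,W_t)=\Psi_t(B)$ a.s., where $\Psi_t$ is a Borel function of the path up to
time $t$. The laws of $B$ and $W^k$ are both equivalent to Wiener measure. So
$\Psi_t(W^k)$ extends to a continuous process $(A',W')$ adapted to the augmented
filtration $\mathbb G$ of $W^k$. On $[0,\tau_N]$ we have $W^k=B$, hence
$(A',W')=(A,W)$. Therefore $\tau_N$ is a $\mathbb G$-stopping time, and
$W_t=W'_{t\wedge\tau_N}+W^k_t-W^k_{t\wedge\tau_N}$ is $\mathbb G$-adapted.

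Now write $\xi=\Psi(W^k)$ and put $\xi'=\Psi(W)$. Under $\mathsf D^k\mathbb P$, the
process $W^k$ is a Brownian motion, and $U^{\xi,k}$ solves (\ref{state}) driven by
$W^k$. It lies in the uniqueness class, since the density is bounded above and
below. So the law of $(\xi,U^{\xi,k})$ under $\mathsf D^k\mathbb P$ is that of
$(\xi',U^{\xi',0})$ under $\mathbb P$.
\end{proof}

\subsection{Variational equation}

Call $(\eta,k)$ an $N$-variation if $\eta\in L^\infty(\mathcal F_T)$,
$\bar\xi+\eta\in K$ and $k\in\mathcal K_N$. Set
\[
\ell_a(\eta,k)=\E\Big[\langle p_T+q_T\Phi_x(\bar\xi)+a_0h_x(\bar\xi,\bar Y_0),\eta\rangle
+\int_0^T\langle\bar\theta\tp p+q\bar Z+a_0\kappa,k\rangle dt\Big].
\]
This is linear in $a$. Fix $N$-variations $(\eta_i,k_i)$, $1\le i\le I$. For
$\lambda\in\R_+^I$ with $\sum\lambda_i\le1$, put
$(\eta^\lambda,k^\lambda)=\sum\lambda_i(\eta_i,k_i)$,
$U^\lambda=U^{\bar\xi+\eta^\lambda,k^\lambda}$ and
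\[
G(\lambda)=\big(\E[\mathsf D^{k^\lambda}h(\bar\xi+\eta^\lambda,Y_0^\lambda)],\,X_0^\lambda\big)\in\R^{1+n}.
\]

\begin{lemma}\label{diff}
$G$ is continuous, and
$\langle a,G(\lambda)-G(0)\rangle=\ell_a(\eta^\lambda,k^\lambda)+o(|\lambda|)$ for
every $a\in\R^{1+n}$.
\end{lemma}

\begin{proof}
We claim that, for every $s>1$,
\begin{equation}\label{lip}
\|U^\lambda-U^\mu\|_{\mathcal S^s}+\|V^\lambda-V^\mu\|_{\mathcal M^{2,s}}\le C_s|\lambda-\mu|.
\end{equation}
The difference $X^\lambda-X^\mu$ solves a linear BSDE with bounded coefficients,
terminal value $\eta^\lambda-\eta^\mu$ and source $\theta^\mu(k^\lambda-k^\mu)$. For
$\mu=0$ the time integral of the source is bounded by $C|\lambda|$, by the choice of
$\tau_N$. This proves the part of (\ref{lip}) concerning $(X,\theta)$ when $\mu=0$.
It follows that $\int_0^{\tau_N}|\theta^\mu|^2dt$ is bounded in every $L^s$, which
gives that part for all $\mu$. Next, $Y^\lambda-Y^\mu$ solves an equation as in
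Proposition \ref{known} (iii), with source at most
\[
C\big(\zeta^2|X^\lambda-X^\mu|+\zeta|\theta^\lambda-\theta^\mu|+\zeta|\lambda-\mu|\big),
\qquad\zeta=1+|Z^\lambda|+|Z^\mu|.
\]
So (\ref{lip}) follows from Proposition \ref{known} (ii), (iii) and H\"older's
inequality. In particular $G$ is continuous.

Let $\Delta=U^\lambda-\bar U$ and $\Theta=V^\lambda-\bar V$. It\^o's formula gives
\[
\langle P_0,\Delta_0\rangle=\E\Big[\langle P_T,\Delta_T\rangle
+\int_0^T\langle P,V^\lambda k^\lambda+(\tilde F_u-F_u)\Delta+(\tilde F_v-F_v)\Theta\rangle dt\Big].
\]
Here $F_u,F_v$ are taken at $(\bar U,\bar V)$, and $\tilde F_u,\tilde F_v$ are their
averages over the segment to $(U^\lambda,V^\lambda)$. The stochastic integrals are
martingales by (\ref{lip}) and Proposition \ref{known} (ii), (iv). The process
$|\tilde F_u-F_u|+|\tilde F_v-F_v|^2$ tends to zero in measure as $\lambda\to0$. It
is at most $C(1+|\bar Z|^2+|Z^\lambda|^2)$, which converges in
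$L^1(dt\otimes\mathbb P)$. Its time integral therefore tends to zero in $L^1$, and
so in every $L^s$ by Proposition \ref{known} (ii). Hence
\[
\langle P_0,\Delta_0\rangle=\E\Big[\langle p_T+q_T\Phi_x(\bar\xi),\eta^\lambda\rangle
+\int_0^T\langle\bar V\tp P,k^\lambda\rangle dt\Big]+o(|\lambda|).
\]
Finally, $\mathsf D^{k^\lambda}=1+\int_0^T(k^\lambda)\tp dW+O(|\lambda|^2)$ in
$L^\infty$. So the increment of the first component of $G$ is
\[
\E\Big[\langle h_x,\eta^\lambda\rangle+\int_0^T\langle\kappa,k^\lambda\rangle dt\Big]
+\E[h_y](Y_0^\lambda-\bar Y_0)+o(|\lambda|).
\]
Combining the last two formulas with the value of $P_0$ proves the lemma.
\end{proof}

\subsection{Maximum principle}

\begin{theorem}\label{thm-nec}
Let Assumption \ref{ass1} hold. Then every optimal control is a stationary extremal.
\end{theorem}

\begin{proof}
Take finitely many $N$-variations. Put
$\tilde G(\lambda_0,\lambda)=G(\lambda)+(\lambda_0,0)$ for $\lambda_0\ge0$. By Lemma
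\ref{diff}, $\tilde G$ is differentiable at $0$. Suppose that
$\tilde G'(0)\R_+^{1+I}=\R^{1+n}$. Choosing preimages of the basis vectors and of
their negatives, we obtain a continuous, positively homogeneous right inverse
$\varrho:\R^{1+n}\to\R_+^{1+I}$. Then $\tilde G(\varrho(w))=G(0)+w+o(|w|)$. By
Brouwer's theorem, $\tilde G$ takes the value $(J(\bar\xi)-\eps,x_0)$ for small
$\eps>0$. By Lemma \ref{shift} this contradicts optimality.

So the convex cone $\tilde G'(0)\R_+^{1+I}$ lies in a half-space. That is, there is a
unit vector $a$ with $a_0\ge0$ and $\ell_a(\eta_i,k_i)\ge0$ for all $i$. By
compactness, the set $\mathcal A_N$ of unit vectors with $a_0\ge0$ and
$\ell_a\ge0$ on all $N$-variations is nonempty and compact.

The variations $((x-\bar\xi)\mathbf 1_B,0)$, with $\bar\xi$ bounded on $B$ and $x$ in
a countable dense subset of $K$, give (\ref{SMP}). The variations $(0,\pm k)$ give
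(\ref{law}) on $[0,\tau_N]$. Conversely, these two properties imply
$\ell_a\ge0$ on all $N$-variations. Hence $\mathcal A_N$ decreases in $N$. Since
a.s.\ $\tau_N=T$ for large $N$, any $a\in\bigcap_N\mathcal A_N$ has the required
properties.
\end{proof}

\section{Sufficiency of the maximum principle}

In this section the data are given for $t\in[0,1]$, and $T\le1$ varies. Constants do
not depend on $T$, $x_0$, the controls or the multipliers. Besides Assumption
\ref{ass1} we impose the following.

\begin{assumption}\label{ass2}
(i) $h(x,y)=y$, $l$ is affine in $\theta$, and $g$ does not depend on $\theta$.
Moreover $\Phi$ is $C^3$, $F$ is $C^2$ in $(u,v)$, and for $u$ in bounded sets
\[
|F_{uu}|\le C(1+|v|^2),\qquad|F_{uv}|\le C(1+|v|),\qquad|F_{vv}|\le C.
\]

(ii) $K$ is compact and strongly convex: for some $c_K>0$,
$\langle m,x'-x\rangle\le-c_K|m||x'-x|^2$ for all $x,x'\in K$ and $m\in N_K(x)$.

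(iii) There is $\gamma\in C^2(\R^n)$ such that $g_{zz}\ge\gamma(x)I_d$ everywhere and
$\Phi_{xx}+\gamma\Phi_x\Phi_x\tp$ is positive definite on $K$.
\end{assumption}

Intervals, balls and ellipsoids satisfy (ii). To interpret (iii), note that the
Hamilton--Jacobi--Bellman equation at time $T$ minimizes
$\frac12\mathrm{tr}(\theta\tp\Phi_{xx}\theta)+g(T,x,\Phi,\theta\tp\Phi_x)$ over
$\theta$, up to affine terms. Condition (iii) makes this function strongly convex in
$\theta$, so it is a strengthened Legendre condition. It requires no convexity of $g$
in $(x,y)$, and $\Phi$ need not be convex.

For $\xi\in\Uad$ define the energy
\[
e_t=1+|V_t|^2,\qquad\En_t=\E_t\int_t^Te_s\,ds .
\]
It has continuous paths, and $\En_T=0$. As $K$ is bounded, $|U|+\En\le C$. Also
$|X_t-\E_t\xi|\le\E_t\int_t^T|l|\,ds\le C\sqrt T$. We always take $T$ so small that
$X$ stays in a fixed compact neighbourhood of $K$ on which
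$\Phi_{xx}+\gamma\Phi_x\Phi_x\tp\ge c_0I$, with $c_0>0$.

For an extremal we have $P\ne0$ and $q\ge0$. Put $\nu=P/|P|$ and $\Xi=(U,\nu)$, and
let $\rho$ be the last component of $\nu$. From (\ref{adj}),
\begin{equation}\label{coef}
|\Lo P|\le C|P|e,\qquad|\Do P|\le C|P|\sqrt e,\qquad|\Lo\Xi|+|\Do\Xi|^2\le Ce.
\end{equation}
Since $\Xi$ is bounded, this implies
\begin{equation}\label{osc}
|\E_t\Xi_T-\Xi_t|+\E_t|\Xi_T-\Xi_t|^2\le C\En_t.
\end{equation}
As $\kappa=0$, the law (\ref{law}) reads $V\tp\nu=0$. Inequality (\ref{SMP}) says that
$\Xi_T$ lies in the compact set $\Lambda$ of all pairs $\Xi^0=(u^0,\nu^0)$ with
\[
u^0=(x^0,y^0)=(x^0,\Phi(x^0)),\qquad\nu^0=(-\rho^0\Phi_x(x^0)-m^0,\rho^0),\qquad|\nu^0|=1,
\]
where $x^0\in K$, $\rho^0\ge0$ and $m^0\in N_K(x^0)$. On $\Lambda$ we have
$c\le\rho^0+|m^0|\le C$.

\subsection{Barrier functions}

\begin{lemma}\label{barrier}
There are $r_0,c_1>0$ such that the following hold for all $\xi\in\Uad$,
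$\Xi^0\in\Lambda$ and $t\le T$.

(i) $Y_t\ge\Phi(X_t)-C(T-t)$.

(ii) There is a function $\beta$, bounded in $C^2$ on bounded sets uniformly in
$\Xi^0$, with
\[
\beta(u^0)=0,\quad\nabla\beta(u^0)=\nu^0,\quad\Lo\beta(U)\le C-ce,\quad\beta(U_t)\ge-C(T-t).
\]

(iii) Outside a null set independent of $(t,\Xi^0)$, if $|U_t-u^0|\le r_0$ then
\[
\langle\nu^0,U_t-u^0\rangle+\tfrac12\rho^0\gamma(x^0)(Y_t-y^0)^2\ge c_1|U_t-u^0|^2-C(T-t).
\]

(iv) $\En_t\le C\E_t|\xi-\E_t\xi|^2+CT$.
\end{lemma}

\begin{proof}
Let $\eta=Y-\Phi(X)$ and $\zeta=Z-\theta\tp\Phi_x(X)$. Since
$g\ge\frac12\gamma(X)|Z|^2-C(1+|Z|)$,
\[
\Lo\eta\le-\tfrac12\mathrm{tr}\big(\theta\tp(\Phi_{xx}+\gamma\Phi_x\Phi_x\tp)\theta\big)
+C(|\zeta||\theta|+|\zeta|^2+\sqrt e)\le-\tfrac{c_0}4|\theta|^2+C|\zeta|^2+C.
\]
For large $M$, the function $\psi(u)=M^{-1}(1-\exp\{-M(y-\Phi(x))\})$ therefore
satisfies $\Lo\psi(U)\le C-ce$. As $\psi(U_T)=0$, we get
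$\eta_t\ge\psi(U_t)\ge-C(T-t)$. This is (i).

Let $\omega(u)=|x-x^0|^2+\cosh(M(y-y^0))-1$. Because $|g|\le C(1+|Z|^2)$ and
$|l|\le C(1+|\theta|)$, we have $\Lo\omega(U)\ge ce-C$ for large $M$. Also
$\omega(U_T)\le C|\xi-x^0|^2$. Taking $x^0=\E_t\xi\in K$ on $[t,T]$ gives (iv).

By strong convexity, $\chi(u)=-\langle m^0,x-x^0\rangle-\eps|m^0|\omega(u)$ satisfies
$\chi(U_T)\ge0$ for a small fixed $\eps>0$. Moreover
$\Lo\chi(U)\le|m^0|(C-ce)$. Hence $\chi(U_t)\ge-C(T-t)$, simultaneously for all
$(t,\Xi^0)$ by continuity. Now $\beta=\rho^0\psi+\chi$ satisfies (ii).

For (iii), write $\delta=U_t-u^0=(\delta_x,\delta_y)$. The bound on $\chi$ gives
$-\langle m^0,\delta_x\rangle\ge c|m^0||\delta|^2-C(T-t)$. By Taylor's formula,
\[
\delta_y-\langle\Phi_x(x^0),\delta_x\rangle+\tfrac12\gamma(x^0)\delta_y^2
\ge\eta_t+\tfrac{c_0}2|\delta_x|^2-C|\delta|(|\eta_t|+|\delta|^2).
\]
Here $\eta_t\ge|\eta_t|-C(T-t)$ by (i), and $|\delta|^2\le C(|\delta_x|^2+|\eta_t|)$.
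So the right-hand side is at least $c|\delta|^2-C(T-t)$ when $|\delta|$ is small.
Multiply by $\rho^0$ and add the two estimates.
\end{proof}

\subsection{Energy estimate}

The next proposition is the only step of the sufficiency proof which uses
(\ref{law}).

\begin{proposition}\label{gap}
If $T$ is small enough, every stationary extremal satisfies $\En_t\le C(T-t)$ for all
$t$.
\end{proposition}

\begin{proof}
Fix $t<T$. Put $\Delta_s=\Xi_s-\Xi_t$ and
$\mathcal I_t=\E_t\int_t^T|\Delta_s|e_s\,ds$.

\textbf{Step 1.} We show that $\mathcal I_t\le C\En_t^{1+\alpha}$ for some
$\alpha\in(0,\frac12]$. For $\Xi^0\in\Lambda$ and $s\in[t,T]$, let
\[
S_s=\beta(U_s)+\eps|\Xi_s-\Xi^0|^2+M(2T-t-s).
\]
By (\ref{coef}) and Lemma \ref{barrier} (ii), we can fix $\eps$ small and $M$ large so
that
\[
\Lo S\le-ce,\qquad\eps|\Xi_s-\Xi^0|^2<S_s\le C .
\]
Stationarity gives $V\tp\nabla\beta(U)=V\tp(\nabla\beta(U)-\nu)$, and
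$|\nabla\beta(U)-\nu|\le C|\Xi-\Xi^0|$ because $\nabla\beta(u^0)=\nu^0$. Hence
$|\Do S|^2\le CSe$. For small $\alpha\in(0,\frac12]$ it follows that
\[
\Lo(S^{1+\alpha})=(1+\alpha)S^\alpha\Big(\Lo S+\frac{\alpha|\Do S|^2}{2S}\Big)
\le-cS^\alpha e\le-c|\Xi-\Xi^0|e .
\]
Integrating and using the triangle inequality, we obtain
\begin{equation}\label{step1}
\mathcal I_t\le CS_t^{1+\alpha}+CS_t^{1/2}\En_t .
\end{equation}
By Taylor's formula for $\beta$,
\[
S_t\le\hat S(\Xi^0):=\langle\nu_t,U_t-u^0\rangle+C|\Xi_t-\Xi^0|^2+C(T-t).
\]
Inequality (\ref{step1}) holds a.s.\ for all $\Xi^0$ in a countable dense subset of
$\Lambda$. So we may replace $S_t$ in it by $\min_\Lambda\hat S$. This minimum is
$\mathcal F_t$-measurable and $\Xi_T\in\Lambda$. By (\ref{osc}) it is therefore at
most $\E_t\hat S(\Xi_T)\le C\En_t$. Since $\En\le C$, the claim follows.

\textbf{Step 2.} We show that $\En_t\le C(T-t)+C\En_t^2+C\mathcal I_t$. Consider the
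$\mathcal F_t$-measurable quadratic form
\[
\mathcal Q(\delta_u,\delta_\nu)=-\langle\delta_\nu,\delta_u\rangle
+\rho_t\gamma(X_t)\delta_y^2-2c_1|\delta_u|^2 ,
\]
where $\delta_y$ is the last component of $\delta_u$. Let $\Xi',\Xi''\in\Lambda$. Apply
Lemma \ref{barrier} (iii) at time $T$ with $\Xi^0=\Xi'$ and the constant control
$x''$. Exchange the two points and add. We get
\[
\mathcal Q(\Xi'-\Xi'')\ge-C\big(|\Xi'-\Xi_t|^3+|\Xi''-\Xi_t|^3\big).
\]
(If $|u'-u''|>r_0$, this holds simply because $\mathcal Q$ is bounded.) Integrate
$\Xi'$ and $\Xi''$ independently against the conditional law of $\Xi_T$ given
$\mathcal F_t$. By (\ref{osc}) and $\Lo|\Delta|^3\le C|\Delta|e$,
\begin{equation}\label{lower}
\E_t\mathcal Q(\Delta_T)\ge\mathcal Q(\E_t\Delta_T)-C\E_t|\Delta_T|^3\ge-C\En_t^2-C\mathcal I_t .
\end{equation}
On the other hand, $\Do\nu=(I-\nu\nu\tp)H_v(s,U,V,\nu)$. Using $V\tp\nu=0$ and
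Assumption \ref{ass2} (iii),
\[
\langle\Do\nu,V\rangle=\langle H_v(s,U,V,\nu),V\rangle
\ge\rho_s\langle g_z,Z_s\rangle-C|\theta_s|\ge\rho_s\gamma(X_s)|Z_s|^2-C\sqrt{e_s}.
\]
Thus
\[
\Lo\mathcal Q(\Delta)\le-\langle\Do\nu,V\rangle+\rho_t\gamma(X_t)|Z|^2-2c_1|V|^2+C|\Delta|e
\le C-c_1e+C|\Delta|e .
\]
So $\E_t\mathcal Q(\Delta_T)\le C(T-t)-c_1\En_t+C\mathcal I_t$. Comparison with
(\ref{lower}) proves the claim.

\textbf{Step 3.} The two steps give $\En_t\le C_2(T-t)+C_2\En_t^{1+\alpha}$ for a
constant $C_2$. By continuity this holds a.s.\ for all $t$. Define $\eps_0$ by
$C_2\eps_0^\alpha=\frac12$, and suppose that $2C_2T<\eps_0$. Whenever
$\En_t\le\eps_0$, we then have $\En_t\le2C_2(T-t)<\eps_0$. Hence $\En$ never equals
$\eps_0$. As $\En$ is continuous and $\En_T=0$, it stays below $\eps_0$, and the
proposition follows.
\end{proof}

For subquadratic $g_x$, the energy is small without stationarity.

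\begin{proposition}\label{subq}
Suppose that $g_x=o(|z|^2)$ as $|z|\to\infty$, uniformly in $t$ and in bounded $(x,y)$.
Given $\delta>0$, if $T$ is small enough then every extremal satisfies $\En\le\delta$.
\end{proposition}

\begin{proof}
Let $\gamma^*=\gamma(x^*)=\max_K\gamma$ and $\varphi(s)=\int_0^s\exp(\gamma^*\tau)d\tau$.
The functions $\varphi(\Phi(\cdot)-y)$ are strongly convex on $K$, uniformly for
bounded $y$. Fix $t$, put $x'=\E_t\xi$, and for $s\ge t$ let
\[
A_s=\langle p_s,x'-X_s\rangle+q_s\varphi(\Phi(x')-Y_s).
\]
Since $\Xi_T\in\Lambda$, strong convexity of these functions and of $K$ gives
$A_T\ge c|P_T||\xi-x'|^2$. Lemma \ref{barrier} (i) and $|x'-X_t|\le C\sqrt T$ give
$A_t\le C\sqrt T|P_t|$. By It\^o's formula,
\[
\Lo A\le C|P|(\sqrt e+|g_x|)+q\varphi'\cdot\big(g-\langle g_z,Z\rangle+\tfrac12\gamma^*|Z|^2\big).
\]
If $X$ is replaced by $x^*$, the last bracket is at most $g(s,x^*,Y,0)\le C$. Let
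$w(z)=g(s,X,Y,z)-g(s,x^*,Y,z)$. For each $\eps\in(0,1)$ we have
$|w(z)|\le\eps^2|z|^2+C_\eps$, and $|w_{zz}|\le C$. Expanding $w((1+\eps)z)$ about $z$
shows that $|\langle w_z,z\rangle|\le C\eps|z|^2+C_\eps$. Therefore
$\Lo A\le|P|(C\eps e+C_\eps)$. By Proposition \ref{known} (ii) and (iv),
\[
\E_t\Big[\frac{|P_T|}{|P_t|}|\xi-x'|^2\Big]\le C\eps+C_\eps\sqrt T .
\]
Also $\E_t|\log(|P_T|/|P_t|)|\le C$ by (\ref{coef}). Hence, for every $R>0$,
\[
\E_t|\xi-x'|^2\le\exp(R)(C\eps+C_\eps\sqrt T)+C/R .
\]
Choose $R$, then $\eps$, then $T$, and apply Lemma \ref{barrier} (iv).
\end{proof}

\subsection{Sufficient maximum principle}

\begin{proposition}\label{verif}
There is $\delta_0>0$ such that every extremal $\bar\xi$ with energy
$\bar\En\le\delta_0$ is the unique optimal control.
\end{proposition}

\begin{proof}
Note that $T\le\bar\En_0\le\delta_0$. By (\ref{osc}),
\begin{equation}\label{near}
\mathrm{dist}(\bar\Xi_t,\Lambda)\le C\sqrt{\delta_0}\quad\text{for all }t.
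\end{equation}
Let $\xi$ be feasible with $Y_0\le\bar Y_0$. We must show that $\xi=\bar\xi$. Put
$\Delta=U-\bar U$ and $\Theta=V-\bar V$, with last rows $\Delta^y$ and $\Theta^z$. Let
$\eps=\min(1,c_1/2)$. For an It\^o process $b$ with values in $[\eps/2,\eps]$, to be
chosen below, set
\[
\Pi=\langle P,\Delta\rangle+\tfrac12q\gamma(\bar X)(\Delta^y)^2-b|P||\Delta|^2 ,
\]
where $P$ is the adjoint process of $\bar\xi$.

Let $\mathcal R=|\Delta|^2\bar e+|\Delta||\Theta|\sqrt{\bar e}+|\Delta||\Theta|^2$. By
Assumption \ref{ass2} (i), both $|\Delta||\Lo\Delta|$ and
$|F(t,U,V)-F(t,\bar U,V)-F_u(t,\bar U,\bar V)\Delta|$ are at most $C\mathcal R$. Since
$l$ is affine in $\theta$ and $q\ge0$, the adjoint equation, Assumption \ref{ass2}
(iii) and (\ref{coef}) yield
\begin{align*}
\Lo\langle P,\Delta\rangle&\le-\tfrac12q\gamma(\bar X)|\Theta^z|^2+C|P|\mathcal R,\\
\Lo\big(\tfrac12q\gamma(\bar X)(\Delta^y)^2\big)&\le\tfrac12q\gamma(\bar X)|\Theta^z|^2+C|P|\mathcal R,\\
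\Lo(|P||\Delta|^2)&\ge|P||\Theta|^2-C|P|\mathcal R,\\
|\Do(|P||\Delta|^2)|&\le C|P|(|\Delta||\Theta|+|\Delta|^2\sqrt{\bar e}).
\end{align*}
By Young's inequality there is a constant $M$, independent of $b$, with
\begin{equation}\label{driftPi}
|P|^{-1}\Lo\Pi\le-\Big(\frac\eps4-C|\Delta|\Big)|\Theta|^2
-|\Delta|^2\big(\Lo b-M\bar e-M|\Do b|^2\big).
\end{equation}
Take
\[
b_t=\eps-\frac1{2M}\log\E_t\exp\Big(2M^2\int_t^T\bar e_s\,ds\Big).
\]
Then $\Lo b=M\bar e+M|\Do b|^2$. By Proposition \ref{known} (ii), the conditional
expectation lies in $[1,(1-2M^2\delta_0)^{-1}]$. So $b\in[\eps/2,\eps]$ when $\delta_0$
is small.

Fix $r_1\le r_0/2$, independent of $\delta_0$, such that $Cr_1\le\eps/4$ in
(\ref{driftPi}) and $r_1|\gamma(\bar X)|\le1$. By Lemma \ref{barrier} (i) and
(\ref{near}),
\[
0\le\bar Y_0-Y_0\le\bar Y_0-\Phi(x_0)+CT\le C\sqrt{\delta_0}<r_1
\]
for small $\delta_0$. As $X_0=\bar X_0$, we obtain $|\Delta_0|<r_1$ and
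$\Pi_0\le q_0\Delta_0^y(1+\frac12\gamma(x_0)\Delta_0^y)\le0$.

Let $\sigma=T\wedge\inf\{t:|\Delta_t|\ge r_1\}$. Up to time $\sigma$ we have
$\Lo\Pi\le0$, and $|\Pi|\le C\sup|P|\in L^1$. Thus $\E\Pi_\sigma\le0$. On
$\{\sigma=T\}$, Lemma \ref{barrier} (iii) with $\Xi^0=\bar\Xi_T$ gives
$\Pi_T\ge\frac{c_1}2|P_T||\Delta_T|^2$. On $\{\sigma<T\}$, apply it with a point of
$\Lambda$ nearest to $\bar\Xi_\sigma$. By (\ref{near}),
$\Pi_\sigma\ge|P_\sigma|(\frac{c_1}2r_1^2-C\sqrt{\delta_0})$, which is positive for
small $\delta_0$. Consequently $\sigma=T$ and $\Delta_T=0$ a.s.
\end{proof}

\begin{theorem}\label{thm-suff}
Let Assumptions \ref{ass1} and \ref{ass2} hold. There is $T_0>0$, depending only on
$l,g,\Phi,K$, such that the following hold for all $T\le T_0$ and all $x_0$.

(i) A feasible control is optimal if and only if it is a stationary extremal. There
is at most one such control.

(ii) If $g_x=o(|z|^2)$ as in Proposition \ref{subq}, then every extremal is optimal.
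\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{thm-nec} and Propositions \ref{gap} and
\ref{verif}. Part (ii) follows from Propositions \ref{subq} and \ref{verif}.
\end{proof}

\begin{remark}
The theorem allows the constraint to be active and allows $a_0=0$. It does not assert
that an optimal control exists. If $l=0$ and $g=g(x,z)$ is positively homogeneous of
degree two in $z$, Brownian scaling shows that it holds for every $T$.
\end{remark}

\subsection{A non-optimal extremal}

Let $n=d=2$, and let $K$ be the closed disc of radius $4$ about the origin. Consider
the points
\[
\begin{array}{llll}
A^1=(1,1),&A^2=(-1,1),&A^3=(-1,-1),&A^4=(1,-1),\\
B^1=(3,1),&B^2=(-1,3),&B^3=(-3,-1),&B^4=(1,-3),
\end{array}
\]
with indices taken modulo $4$. Then $A^j=\frac12(B^j+A^{j+1})$. Let $\Sigma$ be the
union of the horizontal segments $[A^2,B^1]$ and $[B^3,A^4]$.

\begin{lemma}\label{phi}
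There is a smooth function $\varphi$ near $K$ such that $\varphi_{x_2x_2}>0$ on $K$,
$\varphi_{xx}>0$ on $\Sigma$, $\varphi(A^1)=-\frac16$, and
\[
\varphi(B)=\tfrac12B_1B_2,\qquad\varphi_x(B)=(B_2,0)\qquad\text{for }B=(B_1,B_2)\in\{B^1,\dots,B^4\}.
\]
\end{lemma}

\begin{proof}
Near $\Sigma$ let
\[
\varphi^0=\frac{x_1x_2}2+\frac{x_1^2-9}{12}+\frac{9-5x_1^2}{48}(x_2^2-1)+R(x_2^2-1)^2 .
\]
On $\Sigma$ we have $\varphi^0_{x_1x_1}=\frac16$, so the Hessian is positive definite
there for large $R$. Near $B^2$ let $\varphi^0=-\frac32+3(x_1+1)+(x_2-3)^2$, and near
$B^4$ let $\varphi^0(x)=\varphi^0(-x)$. Then $\varphi^0$ is even and has the required
values and gradients. It remains to extend it from a neighbourhood of
$\Sigma^*=\Sigma\cup\{B^2,B^4\}$, keeping the second derivative in $x_2$ positive.

The line $x_1=s$ meets $\Sigma^*$ in more than one point only if $|s|\le1$. In that
case $\varphi^0_{x_2}(s,\pm1)=\frac s2\pm\frac{9-5s^2}{24}$, and the chord between these
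two points has slope $\frac s2$. For $s=-1$ there is the third point $B^2$, and the
successive slopes of tangents and chords are
\[
-\tfrac23<-\tfrac12<-\tfrac13<-\tfrac16<0 .
\]
The case $s=1$ is symmetric. So on every vertical line the slopes strictly interlace.
Hence there is a smooth $f_s$ with $f_s''>0$ which equals $\varphi^0(s,\cdot)$ near the
points of $\Sigma^*$ on that line. Let $\vartheta_s$ be a cutoff with small support,
equal to one near these points, and put
\[
\varphi^s(x)=f_s(x_2)+\vartheta_s(x_2)\big(\varphi^0(x_1,x_2)-\varphi^0(s,x_2)\big).
\]
On a thin strip around $x_1=s$ we have $\varphi^s_{x_2x_2}>0$, and
$\varphi^s=\varphi^0$ near $\Sigma^*$. Gluing finitely many $\varphi^s$ by a partition of
unity in $x_1$ preserves both properties.
\end{proof}

\begin{theorem}\label{thm-ex}
There are smooth functions $\gamma:\R^2\to[0,1]$ and $\Phi$, and a point $x_0$, such
that the problem with $l=0$, $h=y$, the disc $K$ and
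\[
g(x,z)=\tfrac12\big(\gamma(x)z_1^2+z_2^2\big)
\]
satisfies Assumptions \ref{ass1} and \ref{ass2}, and has a non-optimal extremal for
every $T>0$. This extremal has $a_0>0$ and takes four values in the interior of $K$.
Its cost exceeds that of the constant control $x_0$ by a positive amount independent
of $T$.
\end{theorem}

\begin{proof}
\textbf{The data.} Choose a compact neighbourhood $O\subset K$ of $\Sigma$ on which
$\varphi_{xx}>0$. Let $\gamma$ be smooth with values in $[0,1]$, equal to $0$ near
$\Sigma$ and to $1$ outside $O$. Then $g_{zz}\ge\gamma I$. For small $\eps>0$ put
\[
\mathsf x(m)=\big(m_1-\eps m_2-\tfrac\eps2m_1m_2,\ m_2\big),\qquad
\mathsf y(m)=m_1+\log(1-\eps m_2).
\]
Then $\mathsf x(m)=m+O(\eps)$ and
$\eps^{-1}(\mathsf y-\mathsf x_1)(m)=\frac12m_1m_2+O(\eps)$ on $K$. By Lemma \ref{phi} we
can correct $\varphi$ near each $B^j$, by a cutoff times an affine function of size
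$O(\eps)$. This gives $\varphi_\eps=\varphi+O(\eps)$ in $C^2$ such that
$\Phi:=x_1+\eps\varphi_\eps$ satisfies
\begin{equation}\label{jets}
\Phi(\mathsf x(B))=\mathsf y(B),\qquad\Phi_x(\mathsf x(B))=\Big(\frac1{1-\eps B_2},0\Big),
\qquad B\in\{B^1,\dots,B^4\}.
\end{equation}
Extend $\Phi$ from a neighbourhood of $K$ to a smooth function with compact support.

On $O$ we have $\Phi_{xx}>0$ for small $\eps$. Fix $R$ such that
$\varphi_{xx}+R\,\mathrm{diag}(1,0)>0$ on $K$. On $K\setminus O$, for small
$\eps\le1/R$,
\[
\eps^{-1}(\Phi_{xx}+\gamma\Phi_x\Phi_x\tp)\ge(\varphi_\eps)_{xx}+R\,\Phi_x\Phi_x\tp
=\varphi_{xx}+R\,\mathrm{diag}(1,0)+O(\eps)>0 .
\]
So both assumptions hold.

\textbf{The extremal.} Let $t_j=T(1-2^{-j})$. We define a continuous martingale
$M=(M_1,M_2)$ starting from $A^1$. If $M$ has not been stopped by time $t_{j-1}$, it is
then at $A^j$, and we set
\[
M(t)=A^j+(B^j-A^j)\,\E_t\big[\mathrm{sgn}(W^i_{t_j}-W^i_{t_{j-1}})\big],\qquad t_{j-1}\le t\le t_j ,
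\]
where $i=1$ for odd $j$ and $i=2$ for even $j$. At time $t_j$, with probability
$\frac12$ each, $M$ is at $A^{j+1}$ or at $B^j$. In the second case it is stopped. So
$M$ is bounded, and a.s.\ it is stopped before $T$. The component $M_i$ is driven by
$W^i$ alone, so $M_1M_2$ is a martingale. Moreover $M_1$ moves only while
$M\in\Sigma$. Put
\[
X=\mathsf x(M),\qquad Y=\mathsf y(M),\qquad q=1-\eps M_2,\qquad p=(-1,0),
\]
and $\xi=X_T$, $x_0=\mathsf x(A^1)$. Then $X$ is a martingale. Define $Z$ by
$Z_1dW^1=dM_1$ and $Z_2dW^2=dq/q$, so that $dY=Z\tp dW-\frac12Z_2^2dt$. For small
$\eps$, $\gamma$ vanishes near $\mathsf x(\Sigma)$. Thus $\gamma(X)Z_1=0$ and
$\gamma_x(X)Z_1=0$, and therefore
\[
g=\tfrac12Z_2^2,\qquad g_z=(0,Z_2),\qquad g_x=0
\]
along $(X,Z)$. With (\ref{jets}), this shows that $(X,Y)$ solves (\ref{state}), that
$(p,q)$ solves (\ref{adj}) with $a_0=1-\eps$, and that $p_T+q_T\Phi_x(\xi)=0$. So $\xi$
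is an extremal. The constant control $x_0$ is feasible with cost $\Phi(x_0)$, whereas
\[
J(\xi)-\Phi(x_0)=\mathsf y(A^1)-\mathsf x_1(A^1)-\eps\varphi_\eps(x_0)=\tfrac23\eps+O(\eps^2)>0 .\qedhere
\]
\end{proof}

In this example (\ref{law}) fails at once: on $(0,t_1)$ the first component of
$\theta\tp p+qZ$ equals $-\frac\eps2Z_1\neq0$.

\section{An application to robust utility maximization with wealth-dependent ambiguity aversion}

Consider a complete market with zero interest rate and a constant risk premium
$\phi\in\R^d\setminus\{0\}$. Let $\mathbb Q$ be the measure under which
$W^{\mathbb Q}_t=W_t+\phi t$ is a Brownian motion. Wealth and utility are given by
\[
dX=\theta\,dW^{\mathbb Q},\quad X_T=\xi,\qquad
dY=\tfrac12\gamma(X)|Z|^2dt+Z\tp dW,\quad Y_T=\Phi(\xi).
\]
The investor maximizes $Y_0$ subject to $\xi\ge0$ and $X_0=x_0>0$. Thus $n=1$,
$K=[0,\infty)$ and $h=-y$. The function $\gamma$ is her ambiguity aversion. It is
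constant in the example of \cite{JiXu}, which also includes interest, consumption and
discounting. In \cite{Maenhout} it is scaled by the value function.

\begin{assumption}\label{ass3}
$\gamma\ge0$ and $\Phi$ are smooth, and $\gamma,\gamma',\Phi,\Phi'$ are bounded. On
$[0,\infty)$ we have $\Phi'>0$ and $(1/\Phi')'+\gamma\ge c_*$ for some $c_*>0$.
\end{assumption}

The last inequality is the Legendre condition, made uniform. It holds for
$\Phi=\arctan$ as soon as $\gamma(0)>0$. Neither $\Phi$ nor the generator has to be
concave. Let $\Gamma(x)=\int_0^x\gamma$. Let $I$ be the inverse of $1/\Phi'+\Gamma$ on
$[1/\Phi'(0),\infty)$, extended by zero to the left. It is nondecreasing, unbounded and
$c_*^{-1}$-Lipschitz.

\begin{theorem}\label{thm-app}
Let Assumption \ref{ass3} hold. For all $T>0$ and $x_0>0$ there is exactly one
stationary extremal, and it is the unique optimal control. It equals $I(S_T)$, where
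$(S,X)$ is the unique $\mathbb Q$-square-integrable solution of
\begin{equation}\label{fb}
dS=(S-\Gamma(X))\,\phi\tp dW^{\mathbb Q},\qquad X_t=\E_t^{\mathbb Q}[I(S_T)]
\end{equation}
with $X_0=x_0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: stationary extremals solve (\ref{fb}).} Here $q_0=-a_0$, and
(\ref{law}) reads $p\theta\tp=-qZ$. With this identity, (\ref{adj}) becomes
\[
dq=-q\gamma(X)Z\tp dW,\qquad dp=p\big(\tfrac12\gamma'(X)\theta Z\,dt-\phi\tp dW\big).
\]
By (\ref{SMP}), $p_T+q_T\Phi'(\xi)\ge0$, with equality on $\{\xi>0\}$. If $a_0=0$, then
$p_T\neq0$ and so $\xi=0$, contrary to $x_0>0$. Hence $q<0<p$. For $w=-q/p$ we have
$Z=\theta\tp/w$, and It\^o's formula gives
\begin{equation}\label{dw}
dw=w\phi\tp dW^{\mathbb Q}-\gamma(X)\theta\,dW^{\mathbb Q}-\tfrac12\gamma'(X)|\theta|^2dt .
\end{equation}
So $S=w+\Gamma(X)$ solves the forward equation in (\ref{fb}). It has all moments,
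because $0<w\le S$. The terminal condition says $w_T\le1/\Phi'(\xi)$, with equality on
$\{\xi>0\}$. This is $\xi=I(S_T)$.

\textbf{Step 2: solution of (\ref{fb}).} We use decoupling fields; see \cite{FI} for
their use in expected utility maximization. The coefficients are Lipschitz and do not
involve $\theta$. By \cite[Section 1]{Delarue}, for each initial value of $S$ the system
is uniquely solvable on an interval whose length depends only on the Lipschitz
constants. Moreover $X=f(\cdot,S)$, where $f(t,s)$ is Lipschitz in $s$ and locally
H\"older in $t$. The difference of two forward solutions solves a linear equation with
bounded coefficient, so it is a $\mathbb Q$-martingale of constant sign. Hence
$f(t,\cdot)$ is again nondecreasing and $c_*^{-1}$-Lipschitz. Iterating, we obtain
existence, uniqueness and these properties of $f$ on $[0,T]$.

The zero solution shows that $f(t,0)=0$, and that $S$ stays positive if it starts at
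$s>0$. Let $w(t,s)=s-\Gamma(f(t,s))$. Along such a solution, $w$ satisfies (\ref{dw}).
The conditional variances of the increments of $X$ are at most $c_*^{-2}$ times those
of $S$, so $|\theta|\le|\phi||w|/c_*$. Thus (\ref{dw}) is a homogeneous linear equation
with locally bounded coefficients, and $w$ keeps its sign. Since $w_T>0$, we get
$w(t,s)>0$ for $s>0$.

On small rectangles in $[0,T)\times(0,\infty)$, the coefficient $w^2$ is now positive
and H\"older continuous. As $f(\cdot,S)$ is a $\mathbb Q$-martingale, $f$ agrees there
with the classical solution of the Dirichlet problem for
\begin{equation}\label{pde}
f_t+\tfrac12|\phi|^2w^2f_{ss}=0 .
\end{equation}
By interior regularity $f$ is smooth, and the strong maximum principle for $f_s\ge0$
gives $f_s>0$; see \cite{Friedman} for these facts. Since $0<w\le S$, there is $R$ with
$\mathbb Q(S_T\ge s/R)\ge\frac12$ for every starting point $s>0$. So
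$f(t,s)\ge\frac12I(s/R)\to\infty$ as $s\to\infty$. Hence $f(t,\cdot)$ is a
diffeomorphism of $(0,\infty)$ for $t<T$. Its inverse $s(t,x)$ tends to
$1/\Phi'(x)+\Gamma(x)$ as $t\to T$, locally uniformly in $x>0$. In particular
(\ref{fb}) has exactly one solution with $X_0=x_0$. By Step 1, there is at most one
stationary extremal.

\textbf{Step 3: verification.} Regard $w$ and $f_s$ as functions of $(t,x)$, and put
\[
\mathsf v(t,x)=\Phi(x)+\tfrac12|\phi|^2\int_t^Tf_s(\tau,s(\tau,x))\,d\tau .
\]
Then $0\le\mathsf v-\Phi\le C(T-t)$. Equation (\ref{pde}) is equivalent to
$\partial_t(1/w)=-\frac12|\phi|^2\partial_xf_s$. Integrating over
$[t,T)\times[x_1,x_2]$ gives $\mathsf v_x=1/w$. Hence
$\mathsf v_{xx}-\gamma\mathsf v_x^2=-1/(f_sw^2)$. For a feasible $\xi$, let $\sigma$ be
the minimum of $T$ and the first zero of $X$. On $[0,\sigma)$,
\[
d\mathsf v(t,X)=\big(\tfrac12\gamma(X)|\tilde Z|^2-\mathsf e\big)dt+\tilde Z\tp dW,\qquad
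\tilde Z=\mathsf v_x\theta\tp,\quad\mathsf e=\frac{|\theta\tp-f_sw\phi|^2}{2f_sw^2}.
\]
For $\bar\xi=I(S_T)$ we have $\bar\xi\in\Uad$, $\sigma=T$ and $\mathsf e=0$. So
$\mathsf v(\cdot,\bar X)$ is the bounded solution of the utility equation, and
$\bar Y_0=\mathsf v(0,x_0)$.

For general $\xi$, the bounded process $\eta=\mathsf v(\cdot,X)-Y$ satisfies
\[
d\eta=\big(\tfrac12\gamma(X)|\zeta|^2-\mathsf e\big)dt+\zeta\tp(dW+\gamma(X)Z\,dt),
\qquad\zeta=\tilde Z-Z .
\]
Since $\int\gamma(X)Z\tp dW$ is in BMO, $W+\int\gamma(X)Z\,dt$ is a Brownian motion under
an equivalent measure $\mathbb P'$. For $M>\sup\gamma$, the $\mathbb P'$-drift of
$1-\exp(-M\eta)$ is at most $-c\,\mathsf e$. On $\{X_\sigma=0\}$ the wealth stays at zero,
so $Y_\sigma=\Phi(X_\sigma)$ in all cases. Thus $\liminf_{t\uparrow\sigma}\eta_t\ge0$. By
localization and Fatou's lemma,
\[
1-\exp(-M\eta_0)\ge c\,\E^{\mathbb P'}\int_0^\sigma\mathsf e\,dt .
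\]
Therefore $Y_0\le\bar Y_0$, with equality only if $\mathsf e=0$ on $[0,\sigma)$. In that
case $s(t,X_t)$ solves $dS=w(t,S)\phi\tp dW^{\mathbb Q}$. This Lipschitz equation has a
unique solution, which is positive, so $\sigma=T$ and $\xi=\bar\xi$. Hence $\bar\xi$ is the
unique optimal control. By Theorem \ref{thm-nec} it is a stationary extremal.
\end{proof}

\begin{remark}
For $\Phi=\arctan$, the SMP alone gives $\bar\xi=\sqrt{(-q_T/p_T-1)^+}$, as in
\cite{JiXu}. There $p_T$ and $q_T$ still depend on the unknown $\bar Z$. The conservation
law removes $(\bar Y,\bar Z)$ from the system. For constant $\gamma>0$ it yields
\[
\bar\xi=\sqrt{\gamma^2/4+(S_T-1)^+}-\gamma/2,\qquad
dS=(S-\gamma\bar X)\phi\tp dW^{\mathbb Q}.
\]
The example of Theorem \ref{thm-ex} has two state variables. We do not know whether
non-stationary extremals exist in the scalar model of this section.
\end{remark}

\end{document}
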